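\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Hel}{\mathrm{Hel}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sharp guarantees for approximating log-concave densities\\ by well-conditioned ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many guarantees for approximate sampling require a strongly convex potential with a Lipschitz gradient, and depend on its condition number. Other log-concave targets are commonly replaced by a surrogate, obtained by preconditioning, penalising and smoothing. We ask how well conditioned such a surrogate can be, whatever its construction, and find the worst-case answer up to universal constants. For every $\kappa\ge1$, every log-concave density on $\RR^p$ is within Kullback-Leibler divergence $27p\kappa^{-2/5}$ of a density whose condition number, after preconditioning, is at most $\kappa$. A prescribed error per coordinate thus costs a condition number that is independent of the dimension. The case $\kappa=1$ is the entropic form of the slicing theorem. For a small error $\eps$ in total variation, the required condition number is of order $p^{5/2}\eps^{-3}$. The uniform distribution on a cube shows that both rates are optimal. The main new ingredient is that an isotropic log-concave density with an $M$-Lipschitz score has Fisher information at most $19p\sqrt M$, in place of the usual $pM$.
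\end{abstract}

\section{Introduction}

Consider a probability density $\pi=e^{-f}$ on $\RR^p$ with a convex potential $f$. \citet{Dal} obtained explicit guarantees for sampling from $\pi$ by the Langevin Monte Carlo (LMC) algorithm when, for some $0<m\le M$,
\begin{equation}\label{cond}
f\text{ is $m$-strongly convex}\qquad\text{and}\qquad\nabla f\text{ is $M$-Lipschitz}.
\end{equation}
His guarantees for the Ozaki variant, LMCO, assume in addition that the Hessian is $L$-Lipschitz in spectral norm. The number of iterations grows with the condition number $M/m$, and Sections 4.2 and 4.3 of that paper offer two ways of reducing this ratio. One is to precondition, that is, to work with $y\mapsto f(Ay)$ for an invertible matrix $A$. The other is to accept a small error and add a convex penalty to $f$. When $f$ is nonsmooth or takes infinite values, it is also customary to smooth it \citep{Brosse}.

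These devices have been analysed as particular recipes. Our aim is to find the limit of the approach as a whole. If any preconditioner and any modification of the target are allowed, how small can the condition number be made for a given error? To formalise this, let $\mathcal C_p(\kappa)$ be the set of densities $e^{-g}$ on $\RR^p$ such that, for some invertible $A$, the function $y\mapsto g(Ay)$ satisfies \eqref{cond} with $M/m\le\kappa$. We wish to know how far a log-concave density can be from $\mathcal C_p(\kappa)$.

The set $\mathcal C_p(1)$ consists of the Gaussian densities, and in this case the answer is a deep result. \citet{BM} showed that the next statement is equivalent to Bourgain's slicing conjecture, which has since been proved.

\begin{theorem}[\citealp{KLslice}]\label{th:slice}
There is a universal constant $C$ such that $\inf_{\bar\pi\in\mathcal C_p(1)}\KL(\pi\|\bar\pi)\le Cp$ for every log-concave density $\pi$ on $\RR^p$.
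\end{theorem}

This theorem does not say whether the error per coordinate tends to zero, uniformly in $p$, as $\kappa$ grows. We prove that it does and identify the rate: for all $p\ge1$ and $\kappa\ge1$,
\begin{equation}\label{main}
10^{-5}\,p\,\kappa^{-2/5}\ \le\ \sup_{\pi\text{ log-concave}}\ \inf_{\bar\pi\in\mathcal C_p(\kappa)}\KL(\pi\|\bar\pi)\ \le\ 27\,p\,\kappa^{-2/5}.
\end{equation}
The lower bound comes from a product measure. Dependence between the coordinates therefore changes the worst case by no more than a constant factor. We also solve the problem for small errors in total variation. Table~\ref{tab} collects the orders of magnitude.

\begin{table}[h]
\caption{\label{tab}Worst-case condition number needed for a given small error. The last two columns describe a surrogate that attains it, in coordinates in which the target is isotropic. The upper bounds are in Corollary~\ref{cor:rates} and the lower bounds in Theorem~\ref{th:lower}.}
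\medskip\centering
\begin{tabular}{|l|c|c|c|}
\hline
required precision & optimal $M/m$ & $m$ & $M$ and $L^{2/3}$\\
\hline
$\KL(\pi\|\bar\pi)\le\delta p$ & $\delta^{-5/2}$ & $\delta^{1/2}$ & $\delta^{-2}$\\
$\|\pi-\bar\pi\|_\TV\le\eps$ & $p^{5/2}\eps^{-3}$ & $\eps p^{-1/2}$ & $p^2\eps^{-2}$\\
\hline
\end{tabular}
\end{table}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_p$ for the canonical basis. Densities are identified with the distributions they define. We set
\[
\KL(\pi\|\bar\pi)=\int\pi\log\frac{\pi}{\bar\pi},\qquad
\|\pi-\bar\pi\|_\TV=\frac12\int|\pi-\bar\pi|,\qquad
\Hel^2(\pi,\bar\pi)=\int(\sqrt\pi-\sqrt{\bar\pi})^2,
\]
and recall that $\Hel^2$ is at most $\KL$ and at most twice the total variation distance. The quadratic Wasserstein distance is $W_2$. The entropy and the Fisher information of $\mu=e^{-g}$ are $\Ent(\mu)=\E_\mu g$ and $J(\mu)=\E_\mu|\nabla g|^2$. A distribution is isotropic if it has mean zero and identity covariance. The vector $Z$ is always standard Gaussian and independent of the other variables.

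\section{Background on the surrogate density}\label{sec:back}

The class $\mathcal C_p(\kappa)$, the Kullback-Leibler divergence and the total variation distance are invariant under invertible affine maps. For the upper bounds we may therefore assume that $\pi$ is isotropic, which amounts to preconditioning by the square root of the covariance matrix.

Let $X\sim\pi$ and let $\pi_\sigma$ be the density of $X+\sigma Z$. For $\sigma\ge0$ and $s>0$, our surrogate is
\begin{equation}\label{surr}
\bar\pi_{\sigma,s}(x)\ \propto\ \pi_\sigma(x)\exp\Big\{-\frac{s|x|^2}{2(1+\sigma^2)}\Big\}.
\end{equation}
The convolution provides smoothness and the penalty provides strong convexity. Besides classical facts such as the Pr\'ekopa-Leindler inequality, the analysis uses one recent result.

\begin{proposition}[Theorem 1.2 in \citealp{Letwin}]\label{prop:let}
If $X$ is an isotropic log-concave vector in $\RR^n$, then $\Var(X^\top BX)\le8\tr(B^2)$ for every symmetric matrix $B$.
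\end{proposition}

In particular, a centred log-concave real variable $\xi$ of unit variance satisfies $\E\xi^4\le9$. By the Cauchy-Schwarz and H\"older inequalities,
\begin{equation}\label{oned}
|\E\xi^3|=|\Cov(\xi,\xi^2)|\le\sqrt8,\qquad \E|\xi|\ge(\E\xi^4)^{-1/2}\ge1/3 .
\end{equation}
The following standard computation shows that the surrogate meets the assumptions of both the LMC and the LMCO. All proofs not given on the spot are in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:reg}
For $\sigma>0$, the function $g_\sigma=-\log\pi_\sigma$ is infinitely differentiable and $0\preceq\nabla^2g_\sigma\preceq\sigma^{-2}I$. The potential of $\bar\pi_{\sigma,s}$ satisfies \eqref{cond} and has an $L$-Lipschitz Hessian, with
\[
m=\frac{s}{1+\sigma^2},\qquad M=m+\sigma^{-2},\qquad L=\sqrt8\,\sigma^{-3}.
\]
\end{lemma}

The cost of the penalty is governed by the Laplace transform of the squared norm. Jensen's inequality gives $\log\E e^{-s|X|^2/2}\ge-sp/2$, and we need a matching upper bound for values of $s$ that do not shrink with the dimension.

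\begin{lemma}\label{lem:lap}
Let $X$ be an isotropic log-concave vector in $\RR^n$ and let $w\in\RR^n$. For every $s\ge0$,
\[
\log\E\,e^{-s|X-w|^2/2}\le-\frac{ns}{2}+ns^2\min(1+5s,2).
\]
\end{lemma}

This lemma belongs to the theory of small-ball estimates \citep{Paouris,Bizeul}. Its proof optimises over Gaussian weights, as in the maximal Gaussian measure position of \citet{Bobkov}, and is related to the Gaussian tilts introduced by Brazitikos (see arXiv:2612.29233 and the references there). We make no claim of priority for it, and include a proof in order to have explicit constants.

\section{Nonasymptotic bounds on the error of the surrogate}\label{sec:upper}

The main difficulty is the cost of smoothing. By de Bruijn's identity, the entropy of $\pi_\sigma$ grows at a rate given by its Fisher information. The usual bound $J(\pi_\sigma)=\E_{\pi_\sigma}\Delta g_\sigma\le p\sigma^{-2}$ leads to a divergent integral at $\sigma=0$. That bound would be accurate if the Hessian were close to its maximum in most directions at most points. The next theorem shows that this cannot happen for a density that is spread out.

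\begin{theorem}\label{th:fisher}
Let $\mu=e^{-g}$ be a density on $\RR^p$, where $g$ is twice continuously differentiable and $0\preceq\nabla^2g\preceq MI$. If the covariance matrix of $\mu$ is $\succeq I$, then
\[
J(\mu)=\E_\mu\Delta g\le19\,p\sqrt M .
\]
\end{theorem}

The order $p\sqrt M$ is attained by the isotropic uniform distribution on a cube, smoothed at scale $\sigma=M^{-1/2}\le1$. Indeed, the density $\rho$ of each coordinate has slope of order $1/\sigma$ on an interval of length $\sigma$, so that $J(\rho)\ge\int\rho'^2/\max\rho$ is at least of order $1/\sigma$.

To prove the theorem, we follow $g$ along the segment joining two independent draws from $\mu$. Its expected curvature, integrated over the segment, is exactly $2p$. At a fraction $t$ of the way, the current point and the far endpoint are within divergence about $tp$ of two independent draws. We show that the direction of the segment cannot avoid the large eigenvalues of the Hessian until this divergence is of order $J/M$. The curvature is thus at least of order $J$ during a time of order $J/(Mp)$, which forces $J^2\lesssim Mp^2$.

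\begin{corollary}\label{cor:ent}
For every isotropic log-concave density $\pi$ on $\RR^p$ and every $\sigma>0$,
\[
\KL(\pi\|\pi_\sigma)\le\Ent(\pi_\sigma)-\Ent(\pi)\le19\,p\,\sigma .
\]
\end{corollary}

\begin{proof}
Since $g_\sigma$ is convex, $\E g_\sigma(X)\le\E g_\sigma(X+\sigma Z)=\Ent(\pi_\sigma)$, which is the first inequality. For $0<\eta<\sigma$, de Bruijn's identity, Lemma~\ref{lem:reg} and Theorem~\ref{th:fisher} give
\[
\Ent(\pi_\sigma)-\Ent(\pi_\eta)=\int_\eta^\sigma u\,J(\pi_u)\,du\le19\,p\,\sigma .
\]
The entropy is upper semicontinuous under weak convergence with convergence of second moments. Hence $\limsup_{\eta\to0}\Ent(\pi_\eta)\le\Ent(\pi)$, and the second inequality follows.
\end{proof}

Pinsker's inequality would turn this into a total variation bound of order $\sqrt{p\sigma}$. A direct argument does better when $p\sigma$ is small.

\begin{lemma}\label{lem:tv}
For every isotropic log-concave density $\pi$ on $\RR^p$, we have $\|\pi-\pi_\sigma\|_\TV\le5p\sigma$.
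\end{lemma}

We can now add up the two sources of error.

\begin{theorem}\label{th:upper}
Let $\pi$ be an isotropic log-concave density on $\RR^p$. For all $\sigma\ge0$ and $s>0$,
\[
\KL(\pi\|\bar\pi_{\sigma,s})\le p\,(19\sigma+2s^2),\qquad
\|\pi-\bar\pi_{\sigma,s}\|_\TV\le5p\sigma+s\sqrt p .
\]
\end{theorem}

\begin{proof}
The vector $Y=(X+\sigma Z)/\sqrt{1+\sigma^2}$ is isotropic and log-concave, and the normalising constant in \eqref{surr} is $N=\E e^{-s|Y|^2/2}$. By Lemma~\ref{lem:lap}, $sp/2+\log N\le2s^2p$. Therefore
\[
\KL(\pi\|\bar\pi_{\sigma,s})=\KL(\pi\|\pi_\sigma)+\frac{sp}{2(1+\sigma^2)}+\log N\le19p\sigma+2s^2p .
\]
Likewise $\KL(\pi_\sigma\|\bar\pi_{\sigma,s})=sp/2+\log N\le2s^2p$, so that $\|\pi_\sigma-\bar\pi_{\sigma,s}\|_\TV\le s\sqrt p$ by Pinsker's inequality. Lemma~\ref{lem:tv} and the triangle inequality complete the proof.
\end{proof}

\begin{corollary}\label{cor:rates}
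Let $\pi$ be any log-concave density on $\RR^p$.
\begin{itemize}
\item[(a)] For every $\kappa\ge1$, there is $\bar\pi\in\mathcal C_p(\kappa)$ with $\KL(\pi\|\bar\pi)\le27p\kappa^{-2/5}$.
\item[(b)] For every $\eps\in(0,1)$, there is $\bar\pi\in\mathcal C_p(173\,p^{5/2}\eps^{-3})$ with $\|\pi-\bar\pi\|_\TV\le\eps$. Its preconditioned potential has an $L$-Lipschitz Hessian with $L^{2/3}\le2M$.
\end{itemize}
\end{corollary}

\begin{proof}
Assume that $\pi$ is isotropic. By Lemma~\ref{lem:reg}, the surrogate has $M/m=1+(1+\sigma^{-2})/s$.

For (a) with $\kappa\ge4$, take $\sigma=\kappa^{-2/5}$ and $s=2\kappa^{-1/5}$. Then $M/m=1+(\kappa^{1/5}+\kappa)/2\le\kappa$, and Theorem~\ref{th:upper} gives the claim. For $\kappa<4$, take for $\bar\pi$ the standard Gaussian density. Since $\Ent(\pi_\sigma)\ge\Ent(\bar\pi)+p\log\sigma$, Corollary~\ref{cor:ent} with $\sigma=1/19$ yields
\[
\KL(\pi\|\bar\pi)=\Ent(\bar\pi)-\Ent(\pi)\le(1+\log19)\,p\le4p\le27p\kappa^{-2/5}.
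\]
For (b), take $\sigma=2\eps/(15p)$ and $s=\eps/(3\sqrt p)$. The error is at most $2\eps/3+\eps/3$, and $M/m=1+3p^{1/2}\eps^{-1}+168.75\,p^{5/2}\eps^{-3}$.
\end{proof}

\section{Optimality of the rates}\label{sec:lower}

One might hope to do better with another preconditioner, another smoothing kernel, or a penalty adapted to the target, such as one that vanishes on a large ball. The next result rules this out in the worst case.

\begin{theorem}\label{th:lower}
Let $\pi$ be the uniform density on $[0,1]^p$, where $p\ge1$.
\begin{itemize}
\item[(a)] For every $\kappa\ge1$ and every $\bar\pi\in\mathcal C_p(\kappa)$, we have $\KL(\pi\|\bar\pi)\ge10^{-5}p\kappa^{-2/5}$.
\item[(b)] There is a universal $c>0$ with the following property. Let $\bar\pi=e^{-g}$ be a density with $\|\pi-\bar\pi\|_\TV\le\eps\le1/5000$, and let $y\mapsto g(Ay)$ be $m$-strongly convex for some invertible $A$. If this function has an $M$-Lipschitz gradient, then $M/m\ge c\,p^{5/2}\eps^{-3}$. If it has an $L$-Lipschitz Hessian, then $L^{2/3}/m\ge c\,p^{5/2}\eps^{-3}$.
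\end{itemize}
\end{theorem}

The exponents reflect two competing features of the cube. Its interior is flat, and bending it with a small curvature $m$ costs a divergence of order $m^2$ per coordinate. Its walls are vertical, and rounding them with curvature $M$ costs $M^{-1/2}$ per coordinate. With $M=\kappa m$, the two costs balance at $m=\kappa^{-1/5}$. In total variation they accumulate at different speeds, as $m\sqrt p$ and $pM^{-1/2}$, which produces the power $p^{5/2}$.

\section{Smooth targets and the penalised LMC}\label{sec:smooth}

When $\nabla f$ is already Lipschitz, no convolution is needed. The surrogate potential is then $\bar f(x)=f(x)+\gamma|x|^2/2$, which is the case $R=0$ of \citet[Section 4.3]{Dal}. For an isotropic target, the bound given there permits $\gamma$ of order $\eps/p$. The correct order is $\eps/\sqrt p$.

\begin{corollary}\label{cor:smooth}
Let $\pi=e^{-f}$ be isotropic and log-concave, and let $\bar\pi\propto e^{-\bar f}$. Then
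\[
\|\pi-\bar\pi\|_\TV\le\gamma\sqrt p,\qquad W_2(\pi,\bar\pi)\le2\sqrt{\gamma p}.
\]
Conversely, there is a universal $C$ and, for every $p$, such a $\pi$ with $C$-Lipschitz $\nabla f$ for which the following holds. If a density with a $\gamma$-strongly convex potential is within total variation $\eps\le1/5000$ of $\pi$, then $\gamma\le C\eps/\sqrt p$.
\end{corollary}

\begin{proof}
For the upper bounds, use Theorem~\ref{th:upper} with $\sigma=0$ and Talagrand's inequality for strongly log-concave densities, $W_2^2(\pi,\bar\pi)\le(2/\gamma)\KL(\pi\|\bar\pi)$. For the converse, apply Lemma~\ref{lem:flat} below to $\rho(x)\propto\exp\{-4\,\mathrm{dist}(x,[0,1])^2\}$, which equals a constant larger than $1/2$ on $[0,1]$. The product $\rho^{\otimes p}$ becomes isotropic after a translation and a dilation by a universal factor.
\end{proof}

As an illustration, let $\nabla f$ be $M$-Lipschitz and let $\nu_K$ be the law of the $K$th iterate of the LMC applied to $\bar f$, started at the origin with step-size $h\le1/(M+\gamma)$. By \citet[Theorem 9]{DMM},
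\[
W_2^2(\nu_K,\bar\pi)\le(1-\gamma h)^K\,\E_{\bar\pi}|X|^2+2(M+\gamma)hp/\gamma ,
\]
and $\E_{\bar\pi}|X|^2\le p$ because the weight $e^{-\gamma|x|^2/2}$ decreases with $|x|$. Choose $\gamma=\eps^2/16$ and $h=\gamma\eps^2/\{16(M+\gamma)\}$ with $\eps\in(0,1)$. Then $W_2(\nu_K,\pi)\le\eps\sqrt p$ as soon as
\[
K\ge4096\,(M+1)\,\eps^{-6}\log(8/\eps^2).
\]
This number does not depend on $p$. For the same algorithm and criterion, \citet{DKR} obtain the order $Mp^2\eps^{-6}$ up to a logarithm, under the weaker normalisation $\E_\pi|X|^2=p$.

\section{Summary and relation to earlier work}

We have determined, up to universal constants, the worst-case price of replacing a log-concave density by one that satisfies \eqref{cond}. Whitening, Gaussian smoothing and a quadratic penalty together attain the optimal order, in both Kullback-Leibler divergence and total variation. These are statements about approximation. The surrogate \eqref{surr} involves the mean and covariance of the target and a convolution, and we have not addressed the cost of computing them. Similarly, Theorem~\ref{th:lower} limits reductions to the class \eqref{cond}, and is not a lower bound for all samplers.

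The closest works are those that bound the bias of a particular surrogate. The quadratic penalty is studied by \citet{Dal} and by \citet[Proposition 1]{DKR}. For isotropic targets, their bounds are of order $\gamma p$ in total variation, and the latter paper gives $p\sqrt\gamma$ in $W_2$. \citet{Brosse} bound the bias of Moreau-Yosida smoothing for densities supported on a convex body. For uniform distributions, the parameters permitted by these results correspond to a condition number of order $p^3\eps^{-3}$. We know of no earlier lower bound valid for all surrogates, and of no dimension-free upper bound that tends to zero with $1/\kappa$.

Our upper bounds owe much to recent progress in convex geometry. In total variation, the gain of a factor $\sqrt p$ is essentially the thin-shell theorem of \citet{KLthin}, whose sharp form is in \citet{CK}. The proof of Lemma~\ref{lem:tv} rederives, with an explicit constant, the bound of order $p$ on the functional perimeter due to \citet{EGT}. Proposition~\ref{prop:let} is the quadratic case of the Kannan-Lov\'asz-Simonovits conjecture, for which see now \citet{BKL}. At $\kappa=1$, the best constant in \eqref{main} follows from the sharp entropy bound of \citet{OAI}. The new ingredient that carries \eqref{main} to all $\kappa$ is Theorem~\ref{th:fisher}. Its proof borrows from \citet{CZ} the idea of evaluating a convex potential at an average of independent copies. It also uses a lower-tail bound for the Laplacian, Lemma~\ref{lem:poisson}, which is akin to the concentration of intrinsic volumes of \citet{Lotz}.

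We have not tried to optimise the numerical constants. The sharp analogue of \eqref{main} in Wasserstein distance is not settled by our arguments.

\section{Deferred proofs and technical lemmas}\label{sec:proofs}

Every log-concave density is bounded by $C_0e^{-c_0|x|}$ for some positive $C_0,c_0$ depending on the density. If $X\sim e^{-g}$, where $g$ is convex with a bounded continuous Hessian, we may thus integrate by parts to get
\begin{equation}\label{ibp}
\E\nabla g(X)=0,\qquad\E[\nabla g(X)^\top X]=p,\qquad\E|\nabla g(X)|^2=\E\Delta g(X).
\end{equation}

\subsection{Auxiliary results}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Up to an additive constant, $g_\sigma(x)=|x|^2/(2\sigma^2)-\Lambda(x/\sigma^2)$, where $\Lambda$ is the log-Laplace transform of $\pi(y)e^{-|y|^2/(2\sigma^2)}$. The derivatives of $\Lambda$ at $x/\sigma^2$ are the cumulants of the log-concave density $\nu_x(y)\propto\pi(y)e^{-|x-y|^2/(2\sigma^2)}$. In particular,
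\[
\nabla^2g_\sigma(x)=\sigma^{-2}I-\sigma^{-4}\Cov(\nu_x)\preceq\sigma^{-2}I .
\]
By Pr\'ekopa's theorem $g_\sigma$ is convex, so $\Cov(\nu_x)\preceq\sigma^2I$. For a unit vector $v$, \eqref{oned} then gives $|\nabla^3g_\sigma(x)[v,v,v]|\le\sigma^{-6}\sqrt8\,\sigma^3$. The norm of a symmetric trilinear form on a Euclidean space is attained on the diagonal, so the Hessian is $\sqrt8\,\sigma^{-3}$-Lipschitz. The penalty adds $mI$ to the Hessian.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lap}]
It suffices to treat $0<s<1/5$. The value $s=1/5$ follows by continuity, and beyond it the left-hand side decreases while the right-hand side increases.

Let $\Theta$ be the open convex set of pairs $\theta=(Q,a)$ with $Q$ symmetric positive definite and $a\in\RR^n$. Define
\[
\ell_\theta(x)=\tfrac12\big\{(x-a)^\top Q(x-a)-\log\det Q-n\big\},\qquad
F(s,\theta)=\log\E\,e^{-s\ell_\theta(X)},
\]
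and $G(s)=\sup_\theta F(s,\theta)$. The function $F$ is smooth on $(0,\infty)\times\Theta$. Taking $\theta=(I,w)$, we see that it is enough to prove $G(s)\le ns^2(1+5s)$. Jensen's inequality at $\theta=(I,0)$ shows that $G\ge0$.

\emph{Step 1: compactness.} Write
\begin{equation}\label{FN}
F(s,\theta)=\log N(s,\theta)+\frac s2(\log\det Q+n),\qquad N(s,\theta)=\E\,e^{-s(X-a)^\top Q(X-a)/2}.
\end{equation}
In any orthonormal basis, the density of $X$ is at most $C_0\prod_ie^{-c_0|x_i|/\sqrt n}$. If $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $sQ$, integration in the eigenbasis gives
\begin{equation}\label{Nbound}
N(s,\theta)\le C_1\prod_{i=1}^n\min(1,\lambda_i^{-1/2}),
\end{equation}
where $C_1$ depends only on the law of $X$. The function $\lambda\mapsto\lambda^{s/2}\min(1,\lambda^{-1/2})$ is bounded and vanishes at $0$ and at $\infty$. Hence, on a superlevel set of $F(s,\cdot)$, the eigenvalues of $Q$ stay in a compact subset of $(0,\infty)$. For such $Q$, we have $N\to0$ uniformly as $|a|\to\infty$. The superlevel sets are therefore compact in $\Theta$.

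\emph{Step 2: second derivatives at a critical point.} Let $\nu$ be the law of $X$ reweighted by $e^{-s\ell_\theta}$, which is log-concave. Since $\nabla_\theta F=-s\,\E_\nu\nabla_\theta\ell_\theta$, the point $\theta$ is critical for $F(s,\cdot)$ exactly when $z=Q^{1/2}(x-a)$ is isotropic under $\nu$. At such a point, consider the line
\[
\tau\mapsto\big(s+\tau\alpha,\ Q+\tau Q^{1/2}BQ^{1/2},\ a+\tau Q^{-1/2}v\big),
\]
with $B$ symmetric, and put $r^2=\frac12\tr(B^2)+|v|^2$. The derivatives of $\ell$ at $\tau=0$ are
\[
\dot\ell=\tfrac12(z^\top Bz-\tr B)-v^\top z,\qquad\ddot\ell=r^2-2v^\top Bz ,
\]
so that $\E_\nu\dot\ell=0$ and $\E_\nu\ddot\ell=r^2$. By Proposition~\ref{prop:let}, the standard deviation of $\ell$ under $\nu$ is at most $\sqrt{2n}$, and that of $\dot\ell$ is at most $\sqrt{2\tr(B^2)}+|v|\le\sqrt5\,r$. Consequently,
\begin{equation}\label{second}
\ddot F=\Var_\nu(\alpha\ell+s\dot\ell)-sr^2\le\big(|\alpha|\sqrt{2n}+\sqrt5\,sr\big)^2-sr^2 .
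\end{equation}
For $\alpha=0$ the right-hand side is $-s(1-5s)r^2$. Every critical point of $F(s,\cdot)$ is thus a nondegenerate local maximum.

By Step 1, each trajectory of the ascending gradient flow of $F(s,\cdot)$ stays in a compact set. It therefore accumulates at a critical point, and converges to it because that point is attracting. The basins of attraction are open and disjoint, and they cover the connected set $\Theta$. There is therefore a single critical point $\theta_s=(Q_s,a_s)$. It is the global maximiser, and it is smooth in $s$ by the implicit function theorem.

As $\nabla_\theta F(s,\theta_s)=0$, the derivative $G''(s)$ equals $\ddot F$ in the direction $(1,d\theta_s/ds)$. Using \eqref{second} and $(x+y)^2\le x^2/(1-5s)+y^2/(5s)$, we find
\begin{equation}\label{Gder}
G'(s)=-\E_\nu\ell_{\theta_s}=\tfrac12\log\det Q_s,\qquad G''(s)\le\frac{2n}{1-5s}.
\end{equation}

\emph{Step 3: the limit $s\to0$.} Let $\lambda_1$ be the largest eigenvalue of $sQ_s$. From $G\ge0$, \eqref{FN} and \eqref{Nbound},
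\[
-\frac{sn}2\big\{1+\log(\lambda_1/s)\big\}\le\log N(s,\theta_s)\le\log C_1-\frac12\log\lambda_1 .
\]
So $\lambda_1$ stays bounded as $s\to0$, and the left inequality then forces $N(s,\theta_s)\to1$. The weight inside the expectation in \eqref{FN} lies in $(0,1]$, and hence tends to $1$ in probability. By dominated convergence, $Q_s^{-1}=\Cov(\nu)\to I$. It follows that $G(0+)=G'(0+)=0$. Integrating \eqref{Gder} twice, we obtain
\[
G(s)\le ns^2\sum_{j\ge0}\frac{2(5s)^j}{(j+1)(j+2)}\le ns^2(1+5s).\qedhere
\]
\end{proof}

\subsection{Proofs of the results on smoothing}

Theorem~\ref{th:fisher} rests on two lower-tail bounds. The first says that a random direction rarely avoids the large eigenvalues of a fixed matrix. The second says that the trace of the Hessian is rarely much smaller than its mean.

\begin{lemma}\label{lem:aniso}
Let $Y$ be a log-concave vector in $\RR^p$ with $\Cov(Y)\succeq I$. For every $w\in\RR^p$ and every symmetric $H$ with $0\preceq H\preceq I$,
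\[
\E\exp\big\{-\tfrac1{20}(Y-w)^\top H(Y-w)\big\}\le e^{-0.035\tr H}.
\]
\end{lemma}

\begin{proof}
First let $H$ be an orthogonal projector of rank $n\ge1$. On its range, $HY$ is log-concave with covariance $S\succeq I$, and $|H(Y-w)|\ge|S^{-1/2}H(Y-w)|$. The vector $S^{-1/2}HY$ is a translate of an isotropic one, so Lemma~\ref{lem:lap} with $s=1/10$ gives the bound $e^{-0.035n}$. The case $H=0$ is trivial.

In general, $H=\int_0^1\Pi_u\,du$, where $\Pi_u$ projects onto the eigenspaces with eigenvalue larger than $u$. This is a finite convex combination of projectors, and the claim follows from H\"older's inequality.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $X\sim e^{-g}$, where $g$ is twice continuously differentiable and $0\preceq\nabla^2g\preceq MI$. Put $H=\nabla^2g/M$ and $k=\E\tr H(X)$. For every $a>0$,
\[
\E\,e^{-a\tr H(X)}\le\exp\big\{-(1-e^{-a})k/2\big\}.
\]
\end{lemma}

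\begin{proof}
After a dilation we may assume $M=1$. For $|t|<1$, the map $T_t(x)=x-t\nabla g(x)$ differs from the identity by a contraction, so it is a $C^1$ diffeomorphism of $\RR^p$. The function
\[
U(y,t)=\sup_{z\in\RR^p}\Big\{g(z)+\nabla g(z)^\top(y-z)+\frac t2|\nabla g(z)|^2\Big\}
\]
is jointly convex in $(y,t)$, being a supremum of affine functions. At $y=T_t(x)$, the expression in braces equals
\[
g(z)+\nabla g(z)^\top(x-z)+\frac t2|\nabla g(z)-\nabla g(x)|^2-\frac t2|\nabla g(x)|^2 .
\]
A convex function with $1$-Lipschitz gradient satisfies
\[
g(x)\ge g(z)+\nabla g(z)^\top(x-z)+\tfrac12|\nabla g(z)-\nabla g(x)|^2
\]
\citep[Theorem 2.1.5]{Nest}. The supremum is therefore attained at $z=x$, and $U(T_t(x),t)=g(x)-t|\nabla g(x)|^2/2$. Changing variables,
\[
V(t):=\int e^{-U(y,t)}\,dy=\E\Big[\det\big(I-tH(X)\big)\,e^{t|\nabla g(X)|^2/2}\Big].
\]
For $t,\eta\in(0,1)$, the Pr\'ekopa-Leindler inequality gives $1=V(0)^{t+\eta}\ge V(-\eta)^tV(t)^\eta$. By dominated convergence and \eqref{ibp}, $V(-\eta)=1+\eta k/2+o(\eta)$ as $\eta\to0$. Hence $V(t)\le e^{-tk/2}$.

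Finally, $1-t\lambda\ge(1-t)^\lambda$ for $\lambda\in[0,1]$, so that $V(t)\ge\E(1-t)^{\tr H(X)}$. It remains to take $t=1-e^{-a}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fisher}]
Let $H$ and $k$ be as in Lemma~\ref{lem:poisson}, so that $J(\mu)=Mk$ and $k\le p$. Let $X,Y$ be independent with density $\mu$, and set
\[
W_t=(1-t)X+tY,\qquad\varphi(t)=\E g(W_t),\qquad t\in[0,1].
\]
The function $\varphi$ is twice continuously differentiable, convex and symmetric about $1/2$. Thus $\varphi(t)\le\varphi(0)$ and $\varphi'(1/2)=0$. By \eqref{ibp}, $\varphi'(0)=\E[\nabla g(X)^\top(Y-X)]=-p$, and so
\begin{equation}\label{budget}
\int_0^{1/2}\varphi''(t)\,dt=p .
\end{equation}
For $t<1$, the pair $(W_t,Y)$ has density $q_t(w,y)=(1-t)^{-p}\mu\big(\frac{w-ty}{1-t}\big)\mu(y)$. Therefore
\begin{equation}\label{near}
\KL(q_t\|\mu\otimes\mu)=-p\log(1-t)+\varphi(t)-\varphi(0)\le-p\log(1-t).
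\end{equation}
Put $\Psi(w,y)=\frac1{20}(y-w)^\top H(w)(y-w)$ and $b=(1-e^{-0.035})/2$, which lies in $(0.0171,0.0172)$. Integrating first in $y$ by Lemma~\ref{lem:aniso} and then in $w$ by Lemma~\ref{lem:poisson}, we get $\E_{\mu\otimes\mu}e^{-\Psi}\le e^{-bk}$. The Gibbs variational inequality and \eqref{near} now give
\[
\E\Psi(W_t,Y)\ge-\log\E_{\mu\otimes\mu}e^{-\Psi}-\KL(q_t\|\mu\otimes\mu)\ge bk+p\log(1-t).
\]
Since $Y-W_t=(1-t)(Y-X)$,
\[
\varphi''(t)=M\,\E\big[(Y-X)^\top H(W_t)(Y-X)\big]\ge\frac{20M}{(1-t)^2}\big\{bk+p\log(1-t)\big\}.
\]
We insert this in \eqref{budget} on the interval $[0,1-e^{-bk/p}]\subset[0,1/2]$, and use $\varphi''\ge0$ elsewhere. With $u=-\log(1-t)$, this yields
\[
p\ge20M\int_0^{bk/p}(bk-pu)\,e^u\,du\ge\frac{10Mb^2k^2}{p}.
\]
Thus $J(\mu)=Mk\le p\sqrt M/(b\sqrt{10})\le19p\sqrt M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Fix $\eta>0$, write $g=g_\eta$, and let $X,Y$ be independent with density $\pi_\eta$. By convexity,
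\[
\nabla g(X)^\top Y\le\big\{g(Y)-\min g\big\}+\big\{g(0)-g(X)+\nabla g(X)^\top X\big\},
\]
and both terms in braces are nonnegative. If $x^*$ minimises $g$, the first is at most $\nabla g(Y)^\top(Y-x^*)$, which has mean $p$ by \eqref{ibp}. The second has mean at most $p$, because $g(0)\le\E g(X)$ by Jensen's inequality. The left-hand side has mean zero, so $\E|\nabla g(X)^\top Y|\le4p$. Applying \eqref{oned} conditionally on $X$, we deduce that $\E|\nabla g(X)|\le12p$.

Translating $\pi_\eta$ by a vector $v$ moves it by at most $\frac12\E|v^\top\nabla g(X)|$ in total variation. We average over $v=\sigma Z$ and use $\E|Z_1|\le0.8$ to get
\[
\big\|\pi_\eta-\pi_{\sqrt{\eta^2+\sigma^2}}\big\|_\TV\le0.4\,\sigma\,\E|\nabla g(X)|\le5p\sigma .
\]
As $\eta\to0$, the two densities converge in $L^1$ to $\pi$ and $\pi_\sigma$.
\end{proof}

\subsection{Proofs of the lower bounds}

Write $D_vg(x)=g(x+v)+g(x-v)-2g(x)$. If $y\mapsto g(Ay)$ satisfies \eqref{cond} with $M/m\le\kappa$, then for $Q=m(AA^\top)^{-1}$,
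\begin{equation}\label{diff}
v^\top Qv\le D_vg(x)\le\kappa\,v^\top Qv\qquad\text{for all }x,v\in\RR^p .
\end{equation}
The left inequality uses only strong convexity. The next two lemmas deal with the flat interior and with the walls, respectively.

\begin{lemma}\label{lem:flat}
Let $\rho$ be a density on $\RR$ that equals a constant $\rho_0\ge1/2$ on $[0,1]$, and let $\pi=\rho^{\otimes p}$. Let $\bar\pi=e^{-g}$ be a density satisfying the left inequality in \eqref{diff} for some $Q\succ0$. If $\|\pi-\bar\pi\|_\TV\le\eps\le1/5000$, then $\tr Q\le3\cdot10^6\,\eps\sqrt p$.
\end{lemma}

\begin{proof}
Let $X\sim\pi$, let $\zeta_1,\dots,\zeta_p$ be uniform signs independent of each other and of $X$, and put $t=(2p)^{-1/4}$. Define a random vector $v$ by $v_i=t\zeta_iX_i(1-X_i)$ if $X_i\in[0,1]$, and $v_i=0$ otherwise. The maps $x\mapsto x\pm tx(1-x)$ are increasing bijections of $[0,1]$, so $\pi(X\pm v)=\pi(X)$.

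The likelihood ratio of $X_i+v_i$ with respect to $\rho$ equals $1$ outside $[0,1]$. At $y\in[0,1]$, with $z=2y-1$, it equals
\[
\tfrac12(1-2tz+t^2)^{-1/2}+\tfrac12(1+2tz+t^2)^{-1/2}=\sum_{j\ge0}t^{2j}P_{2j}(z),
\]
where $P_j$ are the Legendre polynomials. By orthogonality, its second moment under $\rho$ is $1+\rho_0\sum_{j\ge1}t^{4j}/(4j+1)\le1+1/(5p)$. The likelihood ratio of $X+v$ with respect to $\pi$ thus has second moment at most $e^{1/5}<5/4$. The same holds for $X-v$.

Let $B=\{x:\pi(x)>0,\ |\bar\pi(x)/\pi(x)-1|>2000\eps\}$. By Markov's inequality $\pi(B)\le10^{-3}$. By the Cauchy-Schwarz inequality, the probability that one of $X$, $X+v$, $X-v$ lies in $B$ is at most
\[
10^{-3}+2\sqrt{1.25\cdot10^{-3}}<1/12 .
\]
Outside this event, $|\log(\bar\pi/\pi)|\le4000\eps$ at the three points, and therefore $v^\top Qv\le D_vg(X)\le16000\eps$.

On the other hand, the $v_i$ are independent and symmetric, with $\E v_i^2=t^2\rho_0/30$ and $\E v_i^4=t^4\rho_0/630\le3(\E v_i^2)^2$. Hence $S=v^\top Qv$ satisfies $\E S\ge t^2\tr Q/60$ and
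\[
\E S^2\le(\E v_1^2)^2\big\{(\tr Q)^2+2\tr(Q^2)\big\}\le3(\E S)^2 .
\]
By the Paley-Zygmund inequality, $S\ge\E S/2$ with probability at least $1/12$. For some outcome both bounds on $S$ hold. Thus $t^2\tr Q/120\le16000\eps$, which implies the claim.
\end{proof}

\begin{lemma}\label{lem:wall}
Let $\pi$ be uniform on $[0,1]^p$, let $\bar\pi=e^{-g}$ be a positive density, and let $0<\delta\le1/(6p)$. Suppose that for at least $n$ indices $i$,
\begin{equation}\label{third}
|D_{\delta e_i}g(x)-D_{\delta e_i}g(x+\delta e_i)|\le1\qquad\text{for all }x\in\RR^p .
\end{equation}
Then $\Hel^2(\pi,\bar\pi)\ge n\delta/200$.
\end{lemma}

\begin{proof}
Fix such an $i$, and a point $x$ with $x_i\in(0,\delta)$ and $x_j\in(3\delta,1)$ for $j\ne i$. For $l\in\{-1,0,1,2\}$, put $r_l=\bar\pi(x+l\delta e_i)^{1/2}$. The point with $l=-1$ is outside the cube and the other three are inside. By \eqref{third},
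\[
r_{-1}\ge e^{-1/2}\,r_0^3\,r_2/r_1^3 .
\]
If $r_0,r_1,r_2\in[0.9,1.1]$, this gives $r_{-1}\ge0.1$. In all cases, then, $(\sqrt\pi-\sqrt{\bar\pi})^2\ge1/100$ at one of the four points.

Integrating over $x$, we see that the slab $\{x_i\in(-\delta,3\delta),\ x_j\in(3\delta,1)\text{ for }j\ne i\}$ contributes at least $\delta(1-3\delta)^{p-1}/100\ge\delta/200$ to $\Hel^2$. The slabs corresponding to different $i$ are disjoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(a) We begin with $p=1$ and a density $\bar\pi=e^{-g}$ satisfying \eqref{diff} with $Q=q>0$. For $u\in(0,1/3)$ we have $D_{1/3}g(u+1/3)\ge q/9$, so $|g|\ge q/36$ at one of the points $u$, $u+1/3$, $u+2/3$. Thus
\[
\Hel^2(\pi,\bar\pi)\ge\tfrac13(1-e^{-q/72})^2 .
\]
If $q\ge\kappa^{-1/5}$, this is at least $\kappa^{-2/5}/(3\cdot144^2)$. If $q<\kappa^{-1/5}$, take $\delta=\kappa^{-2/5}/6$. Then $0\le D_\delta g\le\kappa q\delta^2\le1$, so \eqref{third} holds and Lemma~\ref{lem:wall} gives $\Hel^2\ge\kappa^{-2/5}/1200$. In both cases $\KL(\pi\|\bar\pi)\ge10^{-5}\kappa^{-2/5}$.

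Now let $p$ be arbitrary. The divergence between $\pi$ and the density proportional to $e^{-g}$ is $\E_\pi g+\log\int e^{-g}$. This functional of $g$ is convex, by H\"older's inequality, and invariant under the symmetries of the cube. Averaging $g$ over these symmetries therefore does not increase it. The average satisfies \eqref{diff} with $Q$ replaced by $qI$, where $q=\tr Q/p$. We may thus assume that $g-q|\cdot|^2/2$ is convex and that $g-\kappa q|\cdot|^2/2$ is concave.

Both properties pass to the potential of the marginal of the first $i$ coordinates. For the first this is Pr\'ekopa's theorem. For the second, an integral of log-convex functions is log-convex. Hence every conditional density of $x_i$ given $x_1,\dots,x_{i-1}$ satisfies the one-dimensional version of \eqref{diff}. By the chain rule, the divergence is a sum of $p$ terms, each at least $10^{-5}\kappa^{-2/5}$.

(b) Let $Q=m(AA^\top)^{-1}$, and let $\kappa$ denote $M/m$ in the first case and $L^{2/3}/m$ in the second. In the first case, the left-hand side of \eqref{third} is at most $\kappa Q_{ii}\delta^2$ by \eqref{diff}. In the second, it is at most $L|\delta A^{-1}e_i|^3=(\kappa Q_{ii}\delta^2)^{3/2}$. So \eqref{third} holds in either case when $\kappa Q_{ii}\delta^2\le1$.

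By Lemma~\ref{lem:flat}, at least $p/2$ indices satisfy $Q_{ii}\le q:=6\cdot10^6\eps/\sqrt p$. Lemma~\ref{lem:wall} with $\delta=\min\{1/(6p),(\kappa q)^{-1/2}\}$ gives
\[
2\eps\ge\Hel^2(\pi,\bar\pi)\ge p\delta/400 .
\]
Thus $\delta\le800\eps/p<1/(6p)$, and the minimum defining $\delta$ is attained by its second term. We conclude that $\kappa\ge p^2/(800^2\eps^2q)=c\,p^{5/2}\eps^{-3}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bizeul(2025)]{Bizeul}
Bizeul, P. (2025) The slicing problem via small ball estimates. Preprint.

\bibitem[Bizeul et al.(2026)]{BKL}
Bizeul, P., Klartag, B. and Lehec, J. (2026) Presenting a proof of the Kannan-Lov\'asz-Simonovits conjecture. arXiv:2610.05474.

\bibitem[Bobkov(2011)]{Bobkov}
Bobkov, S. G. (2011) On Milman's ellipsoids and $M$-position of convex bodies. \emph{Contemp. Math.}, \textbf{545}.

\bibitem[Bobkov and Madiman(2011)]{BM}
Bobkov, S. G. and Madiman, M. (2011) The entropy per coordinate of a random vector is highly constrained under convexity conditions. \emph{IEEE Trans. Inform. Theory}, \textbf{57}.

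\bibitem[Brosse et al.(2017)]{Brosse}
Brosse, N., Durmus, A., Moulines, \'E. and Pereyra, M. (2017) Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. In \emph{Proc. COLT}.

\bibitem[Chen and Klartag(2026)]{CK}
Chen, Y. and Klartag, B. (2026) Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

\bibitem[Cover and Zhang(1994)]{CZ}
Cover, T. M. and Zhang, Z. (1994) On the maximum entropy of the sum of two dependent random variables. \emph{IEEE Trans. Inform. Theory}, \textbf{40}.

\bibitem[Dalalyan(2017)]{Dal}
Dalalyan, A. S. (2017) Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{J. R. Statist. Soc.} B, \textbf{79}. arXiv:1412.7392.

\bibitem[Dalalyan et al.(2022)]{DKR}
Dalalyan, A. S., Karagulyan, A. and Riou-Durand, L. (2022) Bounding the error of discretized Langevin algorithms for non-strongly log-concave targets. \emph{J. Mach. Learn. Res.}, \textbf{23}. arXiv:1906.08530.

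\bibitem[Durmus et al.(2019)]{DMM}
Durmus, A., Majewski, S. and Miasojedow, B. (2019) Analysis of Langevin Monte Carlo via convex optimization. \emph{J. Mach. Learn. Res.}, \textbf{20}. arXiv:1802.09188.

\bibitem[Eskenazis et al.(2026)]{EGT}
Eskenazis, A., Giannopoulos, A. and Tziotziou, N. (2026) Functional perimeter and the dimensional Brunn-Minkowski inequality for log-concave measures. Preprint.

\bibitem[Klartag and Lehec(2025a)]{KLslice}
Klartag, B. and Lehec, J. (2025a) Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.}, \textbf{35}.

\bibitem[Klartag and Lehec(2025b)]{KLthin}
Klartag, B. and Lehec, J. (2025b) Thin-shell bounds via parallel coupling. Preprint.

\bibitem[Letwin(2026)]{Letwin}
Letwin, B. (2026) The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

\bibitem[Lotz et al.(2020)]{Lotz}
Lotz, M., McCoy, M. B., Nourdin, I., Peccati, G. and Tropp, J. A. (2020) Concentration of the intrinsic volumes of a convex body. In \emph{Geometric Aspects of Functional Analysis}. Springer.

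\bibitem[Nesterov(2004)]{Nest}
Nesterov, Y. (2004) \emph{Introductory Lectures on Convex Optimization}. Kluwer.

\bibitem[OpenAI(2026)]{OAI}
OpenAI (2026) A sharp entropy bound and the simplex inequality for isotropic constants. Preprint, github.com/openai/math.

\bibitem[Paouris(2012)]{Paouris}
Paouris, G. (2012) Small ball probability estimates for log-concave measures. \emph{Trans. Amer. Math. Soc.}, \textbf{364}.

\end{thebibliography}

\end{document}
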